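# Who Needs to See the Shared Randomness When Learning Many-Player Markov Games?

Claude

*Autonomous unpublished manuscript*

## Abstract

In general-sum Markov games, coarse correlated equilibria (CCE) and correlated equilibria (CE) can be learned from polynomially many episodes, while Nash equilibria require a number exponential in the number of players. The known polynomial algorithms return policies that use randomness shared by every player. This paper determines the cost of leaving some players out.

Suppose that $m$ players, each with $A$ actions, are split into groups with independent random seeds, and that $k\ge1$ players lie outside the largest group. For any fixed horizon, small $\varepsilon$, and $A\ge\varepsilon^{-3}$, we show that the sample complexity of learning an $\varepsilon$-CCE of this form is

$$A^{\Theta(\min\{m,\ k\log A/\varepsilon^2\})},$$

up to factors polynomial in $m$ and the number of states. The same holds for CE when $m$ is polynomial in $A$. Thus a single independent player makes learning quasi-polynomial at constant accuracy, and exponential in $m$ at accuracy $m^{-1/2}$. The lower bounds are unconditional and hold in one-step games with noiseless rewards.

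## 1 Introduction

The sample complexity of many-player reinforcement learning depends sharply on the learning goal. Finding an approximate Nash equilibrium takes $2^{\Omega(m)}$ samples even in one-step games (Rubinstein, 2016). In contrast, Song, Mei and Bai (2022) learn an $\varepsilon$-CCE of a Markov game with $H$ steps, $S$ states and $A$ actions per player in $\tilde O(H^5SA/\varepsilon^2)$ episodes, and an $\varepsilon$-CE in $\tilde O(H^6SA^2/\varepsilon^2)$ episodes.

Their algorithms output a *certified correlated policy*, which repeatedly draws the index of a past episode and announces it to all players. Nash and correlated equilibria are therefore two extremes: either nobody shares randomness, or everybody does. A large system may lie between them, for example when one participant cannot be reached by the coordinator. The Nash lower bound applied to $k$ such participants gives only $2^{\Omega(k)}$, which leaves open that a few of them are harmless. This leads to the following question.

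> **Question:** How many episodes does it take to learn an equilibrium in which some players do not see the shared randomness?

We call the players who share the main seed *insiders* and the others *outsiders*. Suppose there are $k$ outsiders with $A$ actions each, and the insiders have $B$ actions each. Our contributions are as follows.

- We learn an $\varepsilon$-CCE in which every outsider randomizes independently, using $A^{O(kH^4\log B/\varepsilon^2)}$ episodes up to polynomial factors. For CE, $\log B$ becomes $\log(mB)$ (Section 3). The best earlier guarantee that we know of comes from learning a Nash equilibrium, and scales with the number of joint actions (Liu et al., 2021).

- We prove a lower bound of $A^{\Omega(k\log B/\varepsilon^2)}$ when $A$ and the number of insiders are large enough (Section 4). It holds even if the outsiders share a second seed. The exponent matches our CCE bound in $k$, $A$, $B$ and $\varepsilon$ simultaneously.

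- Combining the two, we determine the exponent up to a constant factor for every partition of the players into two or more groups, at fixed horizon (Corollary 6). We also exhibit games where cutting off one player raises the sample complexity from $\tilde O(m^2)$ to $2^{\Omega(m)}$ (Corollary 7).

### 1.1 Related work

**Query complexity of equilibria.** Exponential lower bounds for approximate Nash equilibria are due to Babichenko (2016) and Rubinstein (2016). Approximate CE can be found with polynomially many queries (Goldberg and Roth, 2016). Quasi-polynomial bounds are familiar for the *running time* of two-player Nash equilibrium, from the algorithm of Lipton, Markakis and Mehta (2003) and the conditional lower bound of Rubinstein (2016). Those games have polynomial query complexity, whereas our bounds count samples.

**Markov games.** Polynomial sample complexity for CCE was obtained concurrently by Song et al. (2022), Jin et al. (2021) and Mao and Başar (2023), and the first two also treat CE. Daskalakis, Golowich and Zhang (2023) learn Markov CCE. All of these outputs correlate all players.

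**Restricted correlation.** Foster, Golowich and Kakade (2023) and Soleymani et al. (2026) study equilibria with few mixture components or small support. This limits the amount of shared randomness, but every player has access to it. Brice, Henzinger and Thejaswini (2026) restrict access to random sources within a team playing a zero-sum game. Anagnostides et al. (2026) prove computational hardness of CE in concave games. We are not aware of earlier sample complexity results for the question above, beyond those inherited from its two extremes.

## 2 Preliminaries

**Markov games.** A game has $m$ players, $H$ steps, $S$ states and a fixed initial state $s_1$. Player $i$ has an action set $\mathcal A_i$ of size $A_i\ge2$. Playing the joint action $\mathbf a$ at step $h$ and state $s$ gives rewards $r_{h,i}(s,\mathbf a)\in[0,1]$ and a next state drawn from $\mathbb P_h(\cdot\mid s,\mathbf a)$. We write $V_i^\pi$ for the expected total reward of player $i$, and $\mathcal A_G=\prod_{i\in G}\mathcal A_i$ for a set $G$ of players. Logarithms are natural unless a base is shown.

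**Definition 1 (Policy respecting a partition).** Let $\mathcal P$ be a partition of $[m]$. A policy *respects* $\mathcal P$ if it has the following form. The groups $G\in\mathcal P$ hold independent seeds $\omega_G$. At each step, the joint action of $G$ is a function of $\omega_G$ and the observed history.

**Definition 2 (Approximate CCE and CE).** A policy $\pi$ is an $\varepsilon$-CCE if no player $i$ can raise $V_i^\pi$ by more than $\varepsilon$ by switching to a history-dependent policy that uses only private randomness. It is an $\varepsilon$-CE if no player can gain more than $\varepsilon$ by replacing each recommended action with a function of that action and the history.

These are the equilibrium notions of Song et al. (2022). Every $\varepsilon$-CE is an $\varepsilon$-CCE. The partition with one group imposes no restriction, and the partition into singletons gives Nash equilibria. In particular, equilibria respecting any partition exist.

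**Learning setting.** The learner is centralized. It may choose arbitrary joint actions during training, and it observes all states and rewards. Only the output policy, which must be described explicitly, has to respect $\mathcal P$. We count episodes and do not restrict computation.

### 2.1 Exponential lower bound for fixed points

On every space $\mathbb R^d$ we use the normalized inner product $\langle u,v\rangle=\frac1d\sum_b u(b)v(b)$ and its norm $\|\cdot\|$. We rely on the following known result, stated after rescaling the cube and padding the dimension.

**Proposition 3** (Rubinstein, 2016, Sections 3–4; see also Babichenko and Rubinstein, 2017). *There are absolute constants $L,\delta_0>0$ such that the following holds for all sufficiently large $d$. Suppose a randomized algorithm, given query access to any $L$-Lipschitz map $f:[-1,1]^d\to[-1,1]^d$, finds $z$ with $\|f(z)-z\|\le\delta_0$ with probability at least $2/3$. Then it makes $2^{\Omega(d)}$ queries in the worst case.*

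## 3 Learning Equilibria with Outsiders

Split the players into nonempty sets $I$ (insiders) and $O$ (outsiders). Put $k=|O|$, $N=|\mathcal A_O|$ and $B=\max_{i\in I}A_i$.

### 3.1 Algorithm description

The main component is a solver for one-step games with payoffs $u_i\in[0,1]$. It uses an *$\eta$-oracle*, which takes a product distribution $\mu$ over joint actions and returns, for every $i$, a number $\hat u_i(\mu)\in[0,1]$ within $\eta$ of $u_i(\mu)$.

The solver first builds a *menu*. This is a finite list of product distributions for the insiders such that, whatever mixed strategies the outsiders use, some mixture of the list is an approximate equilibrium for the insiders. A fixed-point computation, which needs no more queries, then selects the mixture and the outsiders' strategies together.

**Algorithm 1.** Set $\eta=\varepsilon/(12H^2)$ and $\rho=\varepsilon/(6SH^2)$. Initially every pair $(h,s)$ is *unknown*. Repeat the following phase.

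1. Set $\hat V_{H+1,i}=0$. For $h=H,\dots,1$ and each state $s$:
   - If $(h,s)$ is unknown, let $\pi_h(s)$ be uniform and set $\hat V_{h,i}(s)=H-h+1$.
   - Otherwise, run the solver on $u_i=(r_{h,i}+\mathbb P_h\hat V_{h+1,i})(s,\cdot)/H$. Implement its oracle by sampling, using the policy stored for $(h,s)$ to reach that pair. Let $\pi_h(s)$ be the solver's output and $\hat u_i$ its estimated payoff. Set $\hat V_{h,i}(s)=\min\{H\hat u_i,\,H-h+1\}$.
2. Run $\pi$ to estimate the visitation probability of every pair within $\rho$.
3. If some unknown pair has estimate at least $2\rho$, mark it *known* and store $\pi$ for it. Otherwise output $\pi$.

This outer loop follows R-max (Brafman and Tennenholtz, 2002) and Daskalakis et al. (2023).

### 3.2 Overview of techniques

**A tree of samples for CCE.** Insiders who run no-regret learning against independent draws from the outsiders' distribution need only $T\approx\eta^{-2}\log B$ rounds. Their play depends on that distribution only through the draws. We can therefore simulate all $N^T$ possible sequences in advance.

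**A tree of guesses for CE.** Using the standard swap-regret algorithm in the same tree would put a factor of $B$ in the exponent. We instead compute a CE against a guess of the outsiders' distribution. If it fails against the true distribution, one player and one pair of her actions witness an error in the guess. A multiplicative update then improves the guess, as in Hardt and Rothblum (2010). We branch over the at most $mB^2$ possible witnesses.

### 3.3 Theoretical guarantee

**Theorem 4 (Learning with outsiders).** *Let $\varepsilon,p\in(0,1/2)$. With probability at least $1-p$, Algorithm 1 outputs a Markov $\varepsilon$-CCE, respectively $\varepsilon$-CE, in which every outsider randomizes independently of all other players. It uses*

$$\mathrm{poly}(m,S,H,B,1/\varepsilon)\cdot\log(1/p)\cdot e^{O(\Lambda)}$$

*episodes, where*

$$\Lambda_{\rm CCE}=\frac{H^4\log N\,\log B}{\varepsilon^2},\qquad \Lambda_{\rm CE}=\frac{H^4\log N\,\min\{\log(mB),\,B\log B\}}{\varepsilon^2}.$$

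*For either notion one may instead take $\Lambda=\sum_{j\in O}A_j\log(kH/\varepsilon)$.*

**Discussions.** For CCE, the number of insiders does not enter the exponent. The last bound is fully polynomial when the outsiders have boundedly many actions in total. The proof is in Appendix A.

## 4 Hardness of Learning with Outsiders

We now show that the exponent in Theorem 4 is necessary for fixed $H$.

**Theorem 5 (Lower bound for two independent seeds).** *There are absolute constants $c_0,\varepsilon_0>0$ such that the following holds. Let $k,\ell\ge1$, $B\ge2$, $0<\varepsilon\le\varepsilon_0$, $T=\varepsilon^{-2}\log B$ and $A\ge2T$. Consider one-step games with $k$ outsiders having $A$ actions each and $\ell$ insiders having $B$ actions each. Suppose an algorithm outputs an $\varepsilon$-CCE respecting $\{O,I\}$ with probability at least $2/3$ in every such game. Then its worst-case number of episodes is at least*

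$$c_0\exp\Big(c_0\min\big\{\ell\log B,\ kT\log(A/T)\big\}\Big).$$

The theorem extends to any $H$ and $S$ by giving zero reward after the first step. It has two consequences.

**Corollary 6 (All partitions).** *Let every player have $A\ge\varepsilon^{-3}$ actions, with $\varepsilon$ below an absolute constant. Let $\mathcal P$ be a partition whose largest group has $m-k$ players, where $k\ge1$, and put*

$$\kappa=\min\{m,\ k\log A/\varepsilon^2\}.$$

*The minimax number $K$ of episodes needed to learn an $\varepsilon$-CCE respecting $\mathcal P$ with probability $2/3$ satisfies*

$$c\,A^{c\kappa}\le K\le\mathrm{poly}(m,S,H)\,A^{CH^4\kappa}$$

*for absolute constants $c,C>0$. The same holds for $\varepsilon$-CE when $m\le A^{O(1)}$.*

**Corollary 7 (One outsider).** *Suppose one player has $2m$ actions and the other $m-1$ players have two actions each. Learning an $m^{-1/2}$-CCE in which the first player is independent of the rest takes $2^{\Omega(m)}$ episodes, even when $H=S=1$.*

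**Discussions.** Without the independence requirement, the algorithm of Song et al. (2022) solves the games of Corollary 7 in $\tilde O(m^2)$ episodes.

The hardness also survives approximate independence. In a one-step game, any distribution within total variation $\varepsilon$ of an $\varepsilon$-CCE is a $3\varepsilon$-CCE. So Theorem 5, at accuracy $3\varepsilon$, applies to outputs that are only $\varepsilon$-close to a product across $O$ and $I$.

**Overview of techniques.** An outsider's action consists of a row $b\in[q]$ and $n$ signs, so her mixed strategy stores a $q\times n$ table. The insiders recover the table and reward her for moving it toward a fixed point of $f$. Storing blocks of a solution in a mixed strategy comes from Babichenko, Papadimitriou and Rubinstein (2016) and Rubinstein (2016). Enforcing a uniform row through a zero-sum game goes back to Althöfer (1994).

The difficulty is to take $q$ as large as $\varepsilon^{-2}\log B$. Each row is then played with probability far below $\varepsilon$, so an insider who watches one row has too little at stake. Each of our insiders instead chooses among $B$ vectors that span all rows, which raises her stake to $\sqrt{\log B/q}$. We show that a team of $O(q/\log B)$ such players can represent any column by its average vector. A quadratic penalty then forces that average to be close to the true column, however the team correlates its actions. The proofs are in Appendix B.

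## 5 Conclusion

Polynomial sample complexity for correlated equilibria depends on the correlation reaching every player with a large action set. In the regime of Corollary 6, each player left out costs a factor $A^{\Theta(\log A/\varepsilon^2)}$, until the total is polynomial in the number of joint actions. Our bounds do not determine the power of $H$ in the exponent, or the CE exponent when $m$ is superpolynomial in $A$. Seeds shared by overlapping groups are a further open case.

## A Proofs for Section 3

### A.1 From menus to equilibria

Fix a one-step game and an $\eta$-oracle. All answers are stored and reused. To *probe* a product distribution $\mu$ on $\mathcal A_I$ means to query $(o,\mu)$ and $(o,a,\mu_{-i})$ for all $o\in\mathcal A_O$, $i\in I$ and $a\in\mathcal A_i$. This takes at most $mBN$ queries.

For a probed $\mu$, an insider $i$ and a map $\phi:\mathcal A_i\to\mathcal A_i$, define the estimated gain

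$$D_{i,\phi}(o,\mu)=\sum_a\mu_i(a)\big[\hat u_i(o,\phi(a),\mu_{-i})-\hat u_i(o,a,\mu_{-i})\big]\in[-1,1].$$

Let $\mathcal F$ be a finite family of probed distributions. Extend $D_{i,\phi}(o,\mu)$ and $\hat u_j(o,\mu)$ bilinearly to distributions $x$ on $\mathcal A_O$ and $w$ on $\mathcal F$. Put

$$\mathrm{gap}(x,w)=\max_{i\in I,\ \phi}D_{i,\phi}(x,w),$$

where $\phi$ ranges over constant maps for CCE and over all maps for CE. We call $\mathcal F$ a *menu* if every product distribution $x$ admits some $w$ with $\mathrm{gap}(x,w)\le2\eta$.

**Lemma A.1.** *Given a menu, one can find without further queries a product distribution $x$ and weights $w$ such that $x\times\sum_\mu w(\mu)\mu$ is a $4\eta$-CCE, respectively $4\eta$-CE. Each player $i$'s payoff under it is within $\eta$ of $\hat u_i(x,w)$.*

*Proof.* Consider an auxiliary game in which outsider $j$ chooses $x_j$ to maximize $\hat u_j(x,w)$, and one further player chooses $w$ to minimize $\mathrm{gap}(x,w)$. All objectives are continuous. The former are linear in $x_j$ and the latter is convex in $w$. Kakutani's theorem therefore gives an equilibrium $(x,w)$.

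The menu property gives $\mathrm{gap}(x,w)\le2\eta$. Estimated gains are within $2\eta$ of true gains, so no insider gains more than $4\eta$. An outsider is independent of everyone else, so modifying her recommendation only replaces $x_j$ by another mixed action. This gains at most $2\eta$. The last claim follows by averaging the oracle errors. ∎

### A.2 Constructing menus

We use two deterministic algorithms that choose distributions over at most $B$ actions, for $T$ rounds with arbitrary gain vectors in $[0,1]$. Hedge has external regret at most $\sqrt{T\log B}$ (Cesa-Bianchi and Lugosi, 2006). The algorithm of Blum and Mansour (2007) has swap regret $O(\sqrt{TB\log B})$. Fix $T'=O(\eta^{-2}B\log B)$ such that the latter bound over $T'$ rounds is at most $\eta T'$.

In each construction below, the menu consists of all distributions probed.

**Lemma A.2 (Tree of samples).** *One can build a CCE menu of size at most $N^{\lceil\eta^{-2}\log B\rceil}$, and a CE menu of size at most $N^{T'}$.*

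*Proof.* Let $T=\lceil\eta^{-2}\log B\rceil$. For each $t\le T$ and each sequence $(o_1,\dots,o_{t-1})$ in $\mathcal A_O$, recursively define and probe a distribution $\mu^t$. Its component $\mu_i^t$ is Hedge's choice after the gain vectors $\hat u_i(o_\tau,\cdot,\mu^\tau_{-i})$ for $\tau<t$. There are at most $N^T$ such sequences.

For every $(o_1,\dots,o_T)$, every $i\in I$ and every constant $\phi$, the regret bound reads

$$\frac1T\sum_{t=1}^TD_{i,\phi}(o_t,\mu^t)\le\eta.$$

With the tree and all oracle answers fixed, draw $o_1,\dots,o_T$ independently from $x$. Since $o_t$ is independent of $\mu^t$, we have $\mathbb E D_{i,\phi}(o_t,\mu^t)=\mathbb E D_{i,\phi}(x,\mu^t)$. Let $w$ be the law of $\mu^t$ for a uniform $t\in[T]$. Then $\mathrm{gap}(x,w)\le\eta$.

For CE, use the Blum–Mansour algorithm and $T'$ rounds. ∎

**Lemma A.3 (Menus from guesses).** *One can build a CE menu of size at most $T'(mB^2)^{\lceil2\eta^{-2}\log N\rceil}$. One can also build a CE menu of size at most $T'\prod_{j\in O}(1+2k/\eta)^{A_j}$.*

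*Proof.* Given any distribution $\hat x$ on $\mathcal A_O$, let the insiders run the Blum–Mansour algorithm for $T'$ rounds. In round $t$, probe $\mu^t$ and give player $i$ the gain vector $\mathbb E_{o\sim\hat x}\hat u_i(o,\cdot,\mu^t_{-i})$. The uniform distribution $w_{\hat x}$ on these rounds satisfies $\mathrm{gap}(\hat x,w_{\hat x})\le\eta$.

Put $p_i(a)=\frac1{T'}\sum_t\mu_i^t(a)$. Whenever $p_i(a)>0$, define

$$g_{i,a,a'}(o)=\frac{1}{T'p_i(a)}\sum_t\mu_i^t(a)\big[\hat u_i(o,a',\mu^t_{-i})-\hat u_i(o,a,\mu^t_{-i})\big]\in[-1,1].$$

Then for every $x$,

$$D_{i,\phi}(x,w_{\hat x})=\sum_ap_i(a)\,\mathbb E_x\,g_{i,a,\phi(a)}.\tag{1}$$

Build a tree of guesses with $\lceil2\eta^{-2}\log N\rceil$ levels. Its root is the uniform distribution. Each node $\hat x$ above the last level has a child $\hat x'\propto\hat x\,e^{\eta g}$ for each of its at most $mB^2$ functions $g$. Run the procedure above at every node.

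Fix $x$, and suppose $\mathrm{gap}(x,w_{\hat x})>2\eta$ at some node. By (1), one of its functions satisfies $\mathbb E_xg-\mathbb E_{\hat x}g>\eta$. For the corresponding update, Hoeffding's lemma gives

$$\mathrm{KL}(x\|\hat x')-\mathrm{KL}(x\|\hat x)=-\eta\,\mathbb E_xg+\log\mathbb E_{\hat x}e^{\eta g}<-\eta^2/2.$$

The divergence is nonnegative and is at most $\log N$ at the root. Hence fewer than $2\eta^{-2}\log N$ consecutive updates are possible, and some node of the tree has $\mathrm{gap}(x,w_{\hat x})\le2\eta$.

For the second menu, take an $(\eta/k)$-net of each outsider's simplex in the unnormalized $\ell_1$ distance, of size at most $(1+2k/\eta)^{A_j}$. Use all products of net points as guesses. Every product $x$ is within $\eta$ of a guess, and $\mathrm{gap}(\cdot,w)$ is $1$-Lipschitz in this distance. ∎

### A.3 Proof of Theorem 4

**Number of episodes.** There are at most $SH+1$ phases, each with at most $SH$ solver calls. Let $J$ be the size bound of the chosen menu. The total number of oracle queries is at most $Q=(SH+1)SH\cdot mBNJ$. Put $\iota=\log(mQ/p)$.

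Step 2 needs $O(\iota/\rho^2)$ episodes per phase. If its estimates are accurate, every stored policy reaches its pair $(h,s)$ with probability at least $\rho$.

To answer a query $\mu$ at $(h,s)$, run the stored policy up to step $h$ in $O(\iota/(\rho\eta^2))$ fresh episodes. Whenever $s_h=s$, play $\mu$ and record $(r_{h,i}+\hat V_{h+1,i}(s_{h+1}))/H$ for every $i$. Return the averages.

By the Chernoff and Hoeffding inequalities and a union bound, all estimates in the algorithm have their required accuracy with probability at least $1-p$. Lemmas A.2 and A.3 now give the stated episode counts.

**Correctness.** Work on this event, and write $Q_{h,i}=r_{h,i}+\mathbb P_h\hat V_{h+1,i}\in[0,H-h+1]$. At a known pair, Lemma A.1 gives, for each allowed map $\phi$,

$$\big|\mathbb E_{\pi_h(s)}Q_{h,i}(s,\mathbf a)-\hat V_{h,i}(s)\big|\le H\eta,\qquad \mathbb E_{\pi_h(s)}Q_{h,i}(s,\phi(a_i),\mathbf a_{-i})\le\hat V_{h,i}(s)+5H\eta.\tag{2}$$

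The output policy uses fresh randomness at each step. Given any history, a deviation therefore acts at step $h$ as a mixture of allowed maps. Backward induction with (2) shows that its value from $(h,s)$ is at most $\hat V_{h,i}(s)+5H\eta(H-h+1)$. At unknown pairs this bound holds because $\hat V_{h,i}(s)=H-h+1$.

Let $U_h(s)$ be the probability that $\pi$, started at $(h,s)$, visits an unknown pair. A second backward induction shows that the value of $\pi$ from $(h,s)$ is at least

$$\hat V_{h,i}(s)-H\eta(H-h+1)-H\,U_h(s).$$

At known pairs this follows from (2), and at unknown pairs the expression is nonpositive.

At termination, $U_1(s_1)\le3SH\rho$. Every deviation therefore gains at most $6H^2\eta+3SH^2\rho=\varepsilon$. ∎

## B Proofs for Section 4

Fix integers $B\ge2$ and $q\ge\log B$, and put

$$\lambda=\sqrt{\frac{\log B}q},\qquad\mathcal D=\{t\in[-1,1]^q:\|t\|\le\lambda\},\qquad\|v\|_*=\max_{t\in\mathcal D}\langle t,v\rangle.$$

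Products of vectors are taken coordinatewise. The set $\mathcal D$ is convex, contains $[-\lambda,\lambda]^q$, and is closed under multiplication by vectors in $[-1,1]^q$. In particular, $\|\cdot\|_*$ is a norm.

### B.1 The vectors available to a team

The next lemma is a version, for averages of polytopes, of the random-polytope estimates of Litvak et al. (2005). Its anticoncentration step is a form of the inequality of Montgomery-Smith (1990). We give a direct proof.

**Lemma B.1.** *There are absolute constants $c_1\in(0,1]$ and $C_1\ge1$ with the following property. For every integer $M\ge C_1/\lambda^2$, there are vectors $\xi^{l,a}\in[-1,1]^q$, for $l\in[M]$ and $a\in[B]$, such that*

$$c_1\mathcal D\ \subseteq\ \mathcal K:=\frac1M\sum_{l=1}^M\mathrm{conv}\{\xi^{l,a}:a\in[B]\}\ \subseteq\ 3\mathcal D.$$

*Proof.* Set $\xi^{l,B}=0$, and draw all other vectors independently from the uniform law $P$ on $\{\pm1\}^q$. The assumption on $M$ says that $M\log B\ge C_1q$.

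*Outer inclusion.* The set $\mathcal K$ is the convex hull of the $B^M$ points $\bar\xi=\frac1M\sum_l\xi^{l,a_l}\in[-1,1]^q$. For a fixed choice of $(a_l)$, the coordinates of $\sqrt M\bar\xi$ are independent and $1$-subgaussian. Hence $\mathbb E\exp(Mq\|\bar\xi\|^2/4)\le2^{q/2}$. By Markov's inequality and a union bound, some point has norm above $3\lambda$ with probability at most $2^{q/2}B^{-5M/4}<1/2$.

*One vector in one direction.* Fix $v$ with $\|v\|_*=1$, and choose $t\in\mathcal D$ with $\langle t,v\rangle=1$. Let $P'$ be the law of independent signs with means $t(b)/2$. Under $P'$, the variable $Y=\langle\xi,v\rangle-\frac12$ is centered and has positive variance.

A sign with mean $\mu\in[-\frac12,\frac12]$ has kurtosis $(1+3\mu^2)/(1-\mu^2)\le3$. By independence, $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Hölder and Cauchy–Schwarz inequalities give

$$\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\le\mathbb E|Y|=2\,\mathbb EY_+\le2\sqrt{\mathbb EY^2\cdot P'(Y>0)},$$

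so $P'(Y>0)\ge1/12$. Moreover,

$$\mathbb E_P\Big(\frac{dP'}{dP}\Big)^2=\prod_b\Big(1+\frac{t(b)^2}4\Big)\le B^{1/4}.$$

Another application of Cauchy–Schwarz yields $P(\langle\xi,v\rangle>\frac12)\ge B^{-1/4}/144$.

*All vectors in one direction.* Call $l$ *good* if $\langle\xi^{l,a},v\rangle>\frac12$ for some $a$. Since $(B-1)B^{-1/4}\ge\log B$, each index independently fails to be good with probability at most $B^{-1/144}$. For a sufficiently small absolute constant $\alpha\in(0,1/2)$, the probability of having at most $\alpha M$ good indices is at most

$$(e/\alpha)^{\alpha M}B^{-(1-\alpha)M/144}\le B^{-M/300}.$$

Outside this event, the support function

$$\sigma(v):=\max_{t\in\mathcal K}\langle t,v\rangle=\frac1M\sum_l\max_a\langle\xi^{l,a},v\rangle$$

is at least $\alpha/2$, because every summand is nonnegative.

*All directions.* The unit sphere of $\|\cdot\|_*$ has an $(\alpha/12)$-net of size at most $(1+24/\alpha)^q$. For large $C_1$, we have $\sigma\ge\alpha/2$ on the whole net with probability above $1/2$. Choose vectors for which this and the outer inclusion both hold.

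The function $\sigma$ is subadditive and at most $3\|\cdot\|_*$, so $\sigma\ge\alpha/4$ on the whole sphere. Comparing support functions gives the inner inclusion with $c_1=\alpha/4$. ∎

### B.2 The hard game

Take $L$ and $\delta_0$ from Proposition 3. Fix an absolute constant $\gamma\in(0,1]$ so small that, with $\beta=\sqrt{27\gamma/c_1}$,

$$14\gamma+2(L+1)\beta\le\delta_0^2.\tag{3}$$

Put $\theta=c_1\lambda$, $C_2=\max\{C_1,1/(\gamma c_1^2)\}$ and $M=\lceil C_2/\lambda^2\rceil$. Then $1/(M\theta^2)\le\gamma$. Fix vectors as in Lemma B.1.

Let $k,n\ge1$ and $d=knq$, and let $f:[-1,1]^d\to[-1,1]^d$ be $L$-Lipschitz. We write a point of $\mathbb R^d$ as a family of columns $z_{j,c}\in\mathbb R^q$, for $j\in[k]$ and $c\in[n]$.

**Actions.** Outsider $j$ chooses a row $b_j\in[q]$ and signs $y_j\in\{\pm1\}^n$. For each $j\in[k]$ and $c\in\{0,1,\dots,n\}$ there is a team of $M$ insiders, whose $l$-th member chooses one of $\xi^{l,1},\dots,\xi^{l,B}$. Let $\bar\xi_{j,c}\in\mathcal K$ be the team's average vector.

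For $c\ge1$, put $\hat z_{j,c}=\bar\xi_{j,c}/\theta$. Let $\tilde z$ be the projection of $\hat z$ onto $[-1,1]^d$, and put $F=f(\tilde z)-\tilde z\in[-2,2]^d$. These quantities depend only on the insiders' actions.

**Payoffs.** With $\xi$ denoting an insider's own vector, the payoffs are

$$\begin{aligned}
&\text{member of team }(j,0):&&\xi(b_j)-\langle\xi,\mathbf 1\rangle,\\
&\text{member of team }(j,c),\ c\ge1:&&\xi(b_j)\,y_{j,c}-\langle\xi,\hat z_{j,c}\rangle,\\
&\text{outsider }j:&&-\bar\xi_{j,0}(b_j)+\frac{\gamma\theta}n\sum_{c=1}^ny_{j,c}F_{j,c}(b_j).
\end{aligned}$$

Since $\|\hat z_{j,c}\|\le3/c_1$, every payoff $u$ lies in $[-4/c_1,4/c_1]$. The actual reward is $\frac12+c_1u/8\in[0,1]$. All rewards at a joint action can be computed from one query to $f$.

**Lemma B.2 (Equilibria give fixed points).** *Let $c_2=c_1^2\gamma^2/8$ and $\varepsilon\le c_2\lambda$. Let $\pi$ be an $\varepsilon$-CCE of this game that respects $\{O,I\}$. Define $z_{j,c}(b)=\mathbb E_\pi[y_{j,c}\mid b_j=b]$, with value $0$ on rows of probability zero. Then $\|f(z)-z\|\le\delta_0$.*

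*Proof.* In the unscaled payoffs, every deviation gains at most $8\varepsilon/c_1\le\gamma^2\theta$. Put $v_j(b)=q\Pr_\pi(b_j=b)$ and $\bar F=\mathbb E_\pi F$. The two groups are independent, so any vector $X\in\mathbb R^q$ determined by the insiders satisfies

$$\mathbb E\,X(b_j)=\mathbb E\langle X,v_j\rangle,\qquad\mathbb E\big[X(b_j)y_{j,c}\big]=\mathbb E\langle X,v_jz_{j,c}\rangle.\tag{4}$$

*Step 1: the rows are nearly uniform.* Put $G_j=\langle\mathbb E\bar\xi_{j,0},v_j-\mathbf 1\rangle$. By (4), this is the average payoff in team $(j,0)$. The average of its members' best deviation payoffs is $\max_{t\in\mathcal K}\langle t,v_j-\mathbf 1\rangle$. Lemma B.1 therefore gives

$$c_1\|v_j-\mathbf 1\|_*\le G_j+\gamma^2\theta.$$

Outsider $j$ may deviate to a uniform row $b$, with signs whose means are $f(z)_{j,c}(b)$. By (4), she gains $G_j+\gamma\theta W_j$, where

$$W_j=\frac1n\sum_c\big\langle f(z)_{j,c}-v_jz_{j,c},\ \bar F_{j,c}\big\rangle.$$

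Here $|W_j|\le4$, because $v_j\ge0$ and $\langle v_j,\mathbf 1\rangle=1$. Her gain is at most $\gamma^2\theta$, so

$$c_1\|v_j-\mathbf 1\|_*+\gamma\theta W_j\le2\gamma^2\theta.$$

It follows that

$$W_j\le2\gamma,\qquad\|v_j-\mathbf 1\|_*\le6\gamma\lambda.\tag{5}$$

*Step 2: the insiders recover the table.* Fix a team $(j,c)$ with $c\ge1$, and omit these subscripts. We have $\theta z\in c_1\mathcal D\subseteq\mathcal K$. Hence its members have mixed actions $\xi_l'$, drawn independently of the play, with $\frac1M\sum_l\mathbb E\xi'_l=\theta z$.

If member $l$ alone switches from $\xi_l$ to $\xi'_l$, then $\hat z$ changes by $(\xi_l'-\xi_l)/(M\theta)$. By (4), her gain is

$$\mathbb E\langle\xi_l'-\xi_l,\ vz-\hat z\rangle-\frac{\mathbb E\langle\xi_l',\ \xi'_l-\xi_l\rangle}{M\theta}.$$

The last numerator is at most $2$. Averaging the equilibrium inequalities over $l$ and dividing by $\theta$ gives

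$$\mathbb E\langle z-\hat z,\ vz-\hat z\rangle\le\gamma^2+\frac2{M\theta^2}\le3\gamma.$$

Since $\theta\hat z\in3\mathcal D$ and $\theta z\in\mathcal D$, we have $\theta(\hat z-z)z\in4\mathcal D$. Together with (5), this yields

$$\mathbb E\|\hat z-z\|^2\le3\gamma+\mathbb E\big\langle(\hat z-z)z,\ v-\mathbf 1\big\rangle\le3\gamma+\frac{24\gamma}{c_1}\le\beta^2.$$

Now average over all teams with $c\ge1$. Projection onto the cube does not increase the distance to $z$, so $\mathbb E\|\tilde z-z\|\le\beta$ in $\mathbb R^d$. Consequently,

$$\|\bar F-(f(z)-z)\|\le(L+1)\beta.\tag{6}$$

*Step 3: the table is nearly a fixed point.* We have $\frac\lambda2z_{j,c}\bar F_{j,c}\in\mathcal D$. Hence (5) gives

$$\langle f(z)-z,\bar F\rangle=\frac1k\sum_j\Big(W_j+\frac1n\sum_c\langle v_j-\mathbf 1,\ z_{j,c}\bar F_{j,c}\rangle\Big)\le2\gamma+12\gamma.$$

Using (6), the bound $\|f(z)-z\|\le2$, and (3), we conclude that

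$$\|f(z)-z\|^2\le14\gamma+2(L+1)\beta\le\delta_0^2.\qquad∎$$

### B.3 Proof of Theorem 5

Take $\varepsilon_0=c_2/2$, and write $E=\min\{\ell\log B,\ kT\log(A/T)\}$.

Suppose first that $\ell\ge8C_2$. Choose positive integers $k',n,q_0$ whose product is as large as possible subject to

$$k'\le k,\qquad n\le\log_2(A/T),\qquad q_0\le\frac{c_2^2}{2\varepsilon^2},\qquad k'nq_0\le\frac\ell{8C_2}.$$

The choice $(1,1,1)$ is feasible. Increasing one integer by one at most doubles the product. So either all three integers equal the floors of their individual bounds, or their product exceeds $\ell/(16C_2)$. Put $q=q_0\lceil\log B\rceil$. In both cases $d=k'nq=\Omega(E)$.

Since $\lceil\log B\rceil\le2\log B$, we have $\lambda^2\ge1/(2q_0)$. This implies $\varepsilon\le c_2\lambda$ and $M\le4C_2q_0$. We also have $q\le T$.

The game of Section B.2 with $k'$ outsiders therefore needs $q2^n\le A$ actions per outsider and $k'(n+1)M\le\ell$ insiders. Duplicate actions to reach exactly $A$, and add dummy players with zero rewards as needed.

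A learner for this game can be simulated with one query to $f$ per episode. Whenever it succeeds, Lemma B.2 turns its output into a $\delta_0$-approximate fixed point with no further queries. If $d$ exceeds an absolute constant, Proposition 3 gives a lower bound of $2^{\Omega(d)}=e^{\Omega(E)}$.

In the remaining cases, either $\ell<8C_2$ or $d$ is bounded, so $E=O(\log B)$. Give one insider reward $1$ for a uniformly hidden action, and let all other rewards be zero. An $\varepsilon$-CCE puts more than half of her probability on that action. With $K$ episodes, a learner identifies it with probability at most $(K+1)/B$. Thus $K\ge2B/3-1\ge B/6$, which suffices when $c_0$ is small. ∎

### B.4 Proofs of Corollaries 6 and 7

For the upper bound in Corollary 6, apply Theorem 4 with $I$ equal to the largest group. When $\kappa=m$, use instead the $\tilde O(H^4S^2A^m/\varepsilon^2)$-episode algorithm of Liu et al. (2021). Its output is an $\varepsilon$-Nash Markov product policy, which is an $\varepsilon$-CE and respects every partition. Factors polynomial in $A$ and $1/\varepsilon$ are absorbed into the exponent.

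For the lower bound, merge the groups into two sets as follows. If the largest group has at least $m/2$ players, let it be $I$. Otherwise, add groups to $I$ until it first has at least $m/4$ players, at which point it has fewer than $3m/4$. In both cases $|I|\ge m/4$, and its complement $O$ has at least $k/4$ players. A policy that respects $\mathcal P$ also respects $\{O,I\}$.

For small $\varepsilon$ we have $T=\varepsilon^{-2}\log A\le A^{2/3}\log A\le A^{3/4}\le A/2$. Hence $\log(A/T)\ge\frac14\log A$, and Theorem 5 with $B=A$ gives the claim.

For Corollary 7, apply Theorem 5 for large $m$ with $k=1$, $\ell=m-1$, $B=2$, $A=2m$ and $T=m\log2$. Both terms in the minimum are $\Omega(m)$. ∎
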